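\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{\textsc{How Well Can One Estimate the Distribution of a Post-AIC Estimator When There Are Many Nested Models?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar linear function of the coefficients in a normal linear regression is estimated by least squares after AIC has chosen among nested models. We ask how well the distribution function of this estimator can be estimated at a given point when the number of regressors may grow, but more slowly than the sample size. We show that a uniformly consistent estimator exists if and only if an explicit index of the design tends to zero. Asymptotic uncorrelatedness, the exception to the fixed-dimensional impossibility theorem of Leeb and P\"otscher, is no longer sufficient. If the squares of the relevant correlations sum to $o(1)$ while the sum of their absolute values diverges, the minimax mean squared error converges to exactly $1/16$. This is the minimax risk for estimating a probability from a single coin toss. Under the same conditions, the minimax probability of an error exceeding $\delta\in(1/4,1/2)$ converges to $(1-2\delta)/(2-2\delta)$. Under asymptotic uncorrelatedness, no variable selection procedure based on the residuals from the smallest model produces larger limits.

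\medskip
{\footnotesize\textsc{AMS Mathematics Subject Classification:} 62C20, 62F12, 62J05.}
\end{abstract}

\section{Introduction and Overview}

The distribution of an estimator computed in a data-selected model depends on unknown parameters, so it has to be estimated before it can be used. Leeb and P\"otscher (2008), henceforth LP, showed that this typically cannot be done uniformly consistently. They work in a normal linear regression with a fixed number of regressors. For general-to-specific testing they obtain a dichotomy. If the estimator of the parameter of interest is asymptotically correlated with one of the tested coefficient estimators, then the minimax probability of an error exceeding $\delta$ is bounded below, by a number approaching $1/2$ as $\delta\to0$ (their Theorem 2.3). Otherwise the normal approximation is uniformly valid (their Proposition 2.5). Their Theorem 3.1 carries the negative half over to AIC.

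Related lower bounds are known for conditional distributions (Leeb and P\"otscher (2006b)), shrinkage estimators (Leeb and P\"otscher (2006a)), model averaging (P\"otscher (2006)) and penalized estimators (P\"otscher and Leeb (2009), P\"otscher and Schneider (2009)). All of these keep the dimension fixed. Work that lets the dimension grow has addressed other questions. Leeb (2009) estimates the distribution of a prediction error given the training sample. Belloni, Chernozhukov and Hansen (2014) change the selection rule so as to control omitted-variable bias. Tibshirani, Rinaldo, Tibshirani and Wasserman (2018) show that a particular conditional pivot can fail under non-normal errors.

This leaves two questions about LP's dichotomy. Is the uncorrelated case still safe when there are many candidate regressors? If not, how large does the unavoidable error become? We answer both for a scalar parameter and AIC over nested models, with $o(n)$ regressors at sample size $n$. We know of no earlier necessary and sufficient condition for this problem in growing dimension, and of no earlier determination of a non-trivial limiting minimax risk.

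A simple design illustrates the answers. Let the parameter of interest be the coefficient of a regressor whose values were drawn as independent standard normal variables, as in a randomized experiment. Let AIC decide how many of $d$ ordered controls to retain, and condition on the design throughout. The regressor of interest is asymptotically orthogonal to the entire span of the controls. Write $G_{n,\theta,\sigma}(t)$ for the cumulative distribution function (cdf) of the standardized post-AIC estimator. Then, for every $t$ and in probability over the design,
\begin{equation}\label{intro}
\inf_{\hat G_n(t)}\ \sup_{\theta,\sigma}\ \EE_{n,\theta,\sigma}\bigl(\hat G_n(t)-G_{n,\theta,\sigma}(t)\bigr)^2\longrightarrow
\begin{cases}0&\text{if } d/\sqrt n\to0,\\ 1/16&\text{if } d/\sqrt n\to\infty .\end{cases}
\end{equation}
The number $1/16$ is the minimax risk for estimating a success probability from one Bernoulli observation (Hodges and Lehmann (1950)). In the second regime, therefore, the whole sample is worth no more for this purpose than being told once whether the standardized estimation error fell below $t$. For general-to-specific testing at a fixed level, the limit in (\ref{intro}) is zero in both regimes.

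Section \ref{s2} gives the condition for uniformly consistent estimation (Theorem \ref{t1}) and the explicit lower bounds (Theorem \ref{t2}). Section \ref{s3} proves matching upper bounds for a large class of selection procedures. Sections \ref{s4} to \ref{s6} contain remarks, a discussion of scope, and conclusions. The proofs are in the appendices. We write $\Phi$ and $\phi$ for the standard normal cdf and density, and $\|\cdot\|$ for the Euclidean norm. Limits are taken as $n\to\infty$, and all results also hold along subsequences.

\section{Results for Post-Model-Selection Estimators Based on AIC}\label{s2}

Let
\[
Y=X\theta+u,\qquad u\sim N(0,\sigma^2I_n),\qquad \theta\in\mathbb R^P,\quad 0<\sigma<\infty,
\]
where $X$ is a non-random $n\times P$ matrix of rank $P$. The parameter of interest is $A\theta$ for a given $1\times P$ vector $A\ne0$. The first $\OO\ge0$ regressors are always retained, and the other $d=P-\OO\ge1$ are optional. All of $X$, $P$, $\OO$ and $A$ may depend on $n$. \emph{Throughout the paper we assume $P/n\to0$.}

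For $0\le p\le d$, model $M_p$ contains the first $\OO+p$ regressors. Its least-squares estimator, filled up with zeros, is $\tilde\theta(p)\in\mathbb R^P$, and its residual sum of squares is $RSS(p)$. Put $\hat\sigma^2=RSS(d)/(n-P)$. Let $\hat p$ be the smallest minimizer of
\[
AIC(p)=n\log RSS(p)+2p\qquad(0\le p\le d).
\]
The post-AIC estimator is $\tilde\theta=\tilde\theta(\hat p)$.

\subsection{The Distribution and an Index of the Design}

With $\omega^2=A(X'X)^{-1}A'$, the estimand is
\begin{equation}\label{G}
G_{n,\theta,\sigma}(t)=\PP_{n,\theta,\sigma}(T\le t),\qquad T=\frac{A(\tilde\theta-\theta)}{\sigma\omega}.
\end{equation}
If the full model were always used, this would equal $\Phi(t)$. We measure the difficulty of estimating it by
\begin{align*}
\mathcal R_n(t)&=\inf_{\hat G_n(t)}\sup_{\theta,\sigma}\EE_{n,\theta,\sigma}\bigl(\hat G_n(t)-G_{n,\theta,\sigma}(t)\bigr)^2,\\
\mathcal E_n(t,\delta)&=\inf_{\hat G_n(t)}\sup_{\theta,\sigma}\PP_{n,\theta,\sigma}\bigl(|\hat G_n(t)-G_{n,\theta,\sigma}(t)|>\delta\bigr).
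\end{align*}
The infima extend over all estimators, including randomized ones.

The design enters through the variance profile
\[
v(p)=\Var(A\tilde\theta(p))/\Var(A\tilde\theta(d))\qquad(0\le p\le d),
\]
which is known and non-decreasing. Put $b_0=\sqrt{v(0)}$ and $b_j=\sqrt{v(j)-v(j-1)}$ for $1\le j\le d$. Then $b_j$, $j\ge1$, is the absolute correlation between $A\tilde\theta(d)$ and the estimator of the last coefficient in $M_j$. Let $\bar v$ be the least concave majorant of $v$ on $\{0,\dots,d\}$, and define
\[
\rho_n=\Bigl(\sum_{j=1}^d b_j^2\Bigr)^{1/2},\qquad
\Sigma_n=\sum_{j=1}^d b_j,\qquad
\Lambda_n=\sum_{j=1}^d\sqrt{\bar v(j)-\bar v(j-1)} .
\]
Lemma \ref{index} shows that
\begin{equation}\label{order}
\rho_n\le\Sigma_n\le\Lambda_n\le\rho_n\sqrt d .
\end{equation}
We call the condition $\rho_n\to0$ \emph{asymptotic uncorrelatedness}. It says that dropping all optional regressors reduces the variance by a vanishing fraction. In LP's setting, where $P$, $\OO$ and $A$ are fixed and $X'X/n$ has a non-singular limit, it is the assumption of their Proposition 2.5.

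\subsection{Performance Limits and Impossibility Results}

The first result shows that the dividing line is drawn by $\Lambda_n$.

\begin{theorem}\label{t1}
(a) If $\Lambda_n\to0$, then $\sup_{\theta,\sigma,t}|G_{n,\theta,\sigma}(t)-\Phi(t)|\to0$.

(b) If $\liminf\Lambda_n>0$, then for every $t\in\mathbb R$
\[
\sup_{\delta>0}\ \liminf_{n\to\infty}\ \mathcal E_n(t,\delta)\ge\frac12 .
\]
This remains true if $\sigma$ is known.

Consequently, for any given $t$, an estimator of $G_{n,\theta,\sigma}(t)$ that is consistent uniformly in $(\theta,\sigma)$ exists if and only if $\Lambda_n\to0$.
\end{theorem}

For bounded $d$, (\ref{order}) shows that $\Lambda_n\to0$ is the same as asymptotic uncorrelatedness. For growing $d$ it is strictly stronger. Part (b), like LP's theorems, concerns errors of an unspecified and possibly tiny size. The next result gives explicit bounds that depend neither on $t$ nor on further features of the design.

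\begin{theorem}\label{t2}
Suppose $\Sigma_n\to\infty$. Then, for every $t\in\mathbb R$ and every $0<\delta<1/2$,
\[
\liminf_{n\to\infty}\mathcal R_n(t)\ge\frac1{16},\qquad
\liminf_{n\to\infty}\mathcal E_n(t,\delta)\ge\frac{1-2\delta}{2-2\delta}.
\]
Both bounds remain true if $\sigma$ is known and $\theta$ is restricted to the set $\|X\theta\|^2\le2d\sigma^2$.
\end{theorem}

Together with Theorem \ref{t3} below, this determines the limits.

\begin{corollary}\label{c1}
Suppose $\rho_n\to0$ and $\Sigma_n\to\infty$. Then, for every $t\in\mathbb R$ and every $1/4<\delta<1/2$,
\[
\mathcal R_n(t)\to\frac1{16},\qquad \mathcal E_n(t,\delta)\to\frac{1-2\delta}{2-2\delta}.
\]
\end{corollary}

\textbf{Example 1:} \emph{(Regressors in order of decreasing correlation)} If $b_1\ge\dots\ge b_d$, then $v$ is concave and $\Lambda_n=\Sigma_n$. Under asymptotic uncorrelatedness, $\mathcal R_n(t)$ thus tends to $0$ if $\Sigma_n\to0$ and to $1/16$ if $\Sigma_n\to\infty$. Every profile occurs: take $X'X=nI_P$, $\OO=1$ and $A=(b_0,\dots,b_d)$. Equal correlations give $\Lambda_n=\rho_n\sqrt d$. Hence $\rho_n\sqrt d\to0$ is the weakest condition on $\rho_n$ and $d$ alone that guarantees uniformly consistent estimation.

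\medskip
\textbf{Example 2:} \emph{(A single correlated regressor)} If only one of $b_1,\dots,b_d$ is non-zero, say $b_j$, then $\Lambda_n=\rho_n\sqrt j$. Uncorrelated regressors listed after it are harmless. Those listed before it can destroy estimability.

\medskip
\textbf{Example 3:} \emph{(A randomized regressor of interest)} Let $\OO\ge1$ and $A\theta=\theta_1$. Draw the first column of $X$ from $N(0,I_n)$, let the other columns be fixed and linearly independent, and condition on $X$. If $r_p$ is the residual from regressing the first column on the other columns of $M_p$, then $v(p)=\|r_d\|^2/\|r_p\|^2$. Here $\|r_{j-1}\|^2-\|r_j\|^2=g_j^2$ with independent standard normal $g_j$, and $\|r_p\|^2/n\to1$ in probability, uniformly in $p$. Therefore $b_j=(1+o_p(1))|g_j|/\sqrt n$ uniformly in $j\ge1$. It follows that $\rho_n=O_p(\sqrt{d/n})$ and $\Lambda_n=O_p(d/\sqrt n)$, and that $\Sigma_n=(\sqrt{2/\pi}+o_p(1))\,d/\sqrt n$ if $d\to\infty$. Theorem \ref{t1}(a) and Corollary \ref{c1}, applied along almost surely convergent subsequences, give (\ref{intro}). The unfavorable values of $\theta$ may depend on the realized design, as in any fixed-design minimax statement.

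\section{Upper Bounds for Other Model Selection Procedures Including AIC}\label{s3}

In this section the selection procedure may choose any subset of the optional regressors. We require only that it be a measurable function of the residual vector from $M_0$. This covers AIC and BIC over arbitrary families of such subsets, and procedures based on $t$- or $F$-tests of the optional coefficients. Let $\tilde\theta$ now be the least-squares estimator in the selected model, and define $G_{n,\theta,\sigma}$, $\mathcal R_n$ and $\mathcal E_n$ as before. Put
\begin{equation}\label{est}
\check G_n(t)=\frac14+\frac12\,\Phi\Bigl(t+\frac{A\tilde\theta(d)-A\tilde\theta}{\hat\sigma\omega}\Bigr).
\end{equation}

\begin{theorem}\label{t3}
Suppose $\rho_n\to0$. For every sequence of selection procedures as just described and every $t\in\mathbb R$,
\[
\limsup_{n\to\infty}\ \sup_{\theta,\sigma}\EE_{n,\theta,\sigma}\bigl(\check G_n(t)-G_{n,\theta,\sigma}(t)\bigr)^2\le\frac1{16}.
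\]
Moreover, $\limsup\mathcal E_n(t,\delta)\le(1-2\delta)/(2-2\delta)$ for every $1/4<\delta<1/2$.
\end{theorem}

In the setting of Corollary \ref{c1}, the estimator (\ref{est}) is thus asymptotically minimax, and AIC over nested models is a worst member of this class of procedures.

\section{Remarks and Extensions}\label{s4}

\begin{remark}\normalfont\label{r1}
The general-to-specific procedure of LP behaves differently. It selects the largest $p\ge1$ for which the $t$-statistic of the last coefficient in $M_p$, computed with $\hat\sigma$, is at least $c$ in absolute value, and selects $p=0$ if there is none. If $c$ is fixed and $\max_{j\ge1}b_j\to0$, its cdf converges to $\Phi$ uniformly in $(\theta,\sigma,t)$. In the setting of Corollary \ref{c1} its minimax risk therefore tends to zero.
\end{remark}

\begin{remark}\normalfont\label{r2}
The assumption $\rho_n\to0$ cannot be omitted from Theorem \ref{t3}. For nested AIC with $A\theta=\theta_P$ and $d\to\infty$, one has $\mathcal R_n(t)\to1/4$ for every $t$. The constant $1/2$ is then asymptotically minimax.
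\end{remark}

\begin{remark}\normalfont
LP scale the estimation error by $\sqrt n$ rather than by $1/(\sigma\omega)$. For known $\sigma$ this only relabels $t$. The proofs of Theorems \ref{t1}(b) and \ref{t2} apply equally to bounded sequences $t_n$. They therefore cover LP's scaling whenever $n\omega^2$ is bounded away from zero.
\end{remark}

\section{On the Scope of the Results}\label{s5}

We first describe the mechanism informally. As a function of $p$, the negative of AIC behaves like a random walk, a point of view that goes back to Shibata (1976) and Woodroofe (1982). Each irrelevant regressor lowers the walk by about one. A later regressor can therefore be dropped although its $t$-statistic is very large. Up to a constant factor, $\Lambda_n$ bounds the bias that can accumulate in this way.

A large bias alone does not prevent estimation of the cdf, because the data reveal the bias of the selected model. What they do not reveal is how often this model would be selected in repeated samples. We choose $\theta$ so that the walk has a reference peak and $K$ rival peaks, at rapidly increasing distances from it. The heights of the rivals are asymptotically independent normal variables whose means we can prescribe. The event $\{T\le t\}$ essentially occurs if and only if every rival loses.

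Under one prior all rivals are weak, so the cdf is near $1$. Under a second prior one rival, of unknown position, wins with probability $3/4$, so the cdf is near $1/4$. When this rival loses, it cannot be told apart from the best of the many weak ones. The two priors are then as hard to distinguish as two coins with success probabilities $1$ and $1/4$ after one toss. The hiding argument is a classical one from signal detection, as is the use of spherical priors; see Burnashev and Begmatov (1990) and Ingster and Suslina (2003). The new step is to realize this experiment within AIC, for every design with $\Sigma_n\to\infty$.

The results have limits. Unlike LP, we treat only scalar parameters, and Theorem \ref{t1} concerns uniformity over the whole parameter space. The lower bounds are proved for nested models only. We do not determine the limit of $\mathcal E_n(t,\delta)$ for $\delta\le1/4$ in Corollary \ref{c1}. Nor do we determine the limit of $\mathcal R_n(t)$ in intermediate cases, such as $d\asymp\sqrt n$ in Example 3.

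\section{Conclusions}\label{s6}

For a scalar parameter, nested AIC and $o(n)$ regressors, the condition that separates possible from impossible estimation of the cdf is $\Lambda_n\to0$. The index can be computed from the design alone. LP's impossibility phenomenon thereby extends well into the asymptotically uncorrelated case. There the minimax root mean squared error can approach $1/4$, and for procedures based on the residuals from the smallest model it cannot be asymptotically larger.

\appendix

\section{Auxiliary Lemmas}

We first pass to a canonical form. The unit vector $a=X(X'X)^{-1}A'/\omega$ satisfies $A\theta=\omega a'X\theta$. Let $\Pi_0$ be the orthogonal projection on the first $\OO$ columns of $X$. Let $q_1,\dots,q_d$ be the last $d$ vectors in the Gram--Schmidt orthonormalization of the columns of $X$, with signs chosen so that $a'q_j\ge0$. Then
\[
A\tilde\theta(p)=\omega a'\Bigl(\Pi_0+\sum_{j=1}^pq_jq_j'\Bigr)Y,
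\]
so that $\|\Pi_0a\|=b_0$ and $a'q_j=b_j$. Put
\[
\nu_j=q_j'X\theta/\sigma,\quad V_j=q_j'Y/\sigma=\nu_j+Z_j,\quad b_0Z_0=a'\Pi_0u/\sigma,\quad R_p=RSS(p)/\sigma^2=R_d+\sum_{j>p}V_j^2 .
\]
Here $Z_0,\dots,Z_d$ are standard normal, $R_d$ is $\chi^2_{n-P}$, and all these variables are independent. (If $b_0=0$, let $Z_0$ be an auxiliary variable.) AIC minimizes $e^{2p/n}R_p$, and
\begin{equation}\label{T}
T=\sum_{j=0}^{\hat p}b_jZ_j-\sum_{j>\hat p}b_j\nu_j=\sum_{j=0}^db_jZ_j-D,\qquad D=\sum_{j>\hat p}b_jV_j .
\end{equation}
Thus (\ref{G}) depends only on $\nu\in\mathbb R^d$, and we write it as $G_\nu(t)$. In all lower bounds we fix $\sigma$ and use only parameters with $X\theta=\sigma\sum_j\nu_jq_j$. For these, $V$ is sufficient and $\|X\theta\|=\sigma\|\nu\|$.

The first lemma is a duality of the kind familiar from isotonic regression.

\begin{lemma}\label{index}
We have
\[
\Lambda_n=\max\Bigl\{\sum_{j=1}^db_jx_j:\ \sum_{j=1}^qx_j^2\le q\ \text{ for }1\le q\le d\Bigr\},
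\]
and the maximum is attained at a vector with non-negative entries. In particular, (\ref{order}) holds.
\end{lemma}

\textbf{Proof:} The numbers $w_j=\sqrt{\bar v(j)-\bar v(j-1)}$ are non-increasing. The points where $\bar v=v$ cut $\{1,\dots,d\}$ into blocks. On each block $w_j$ is constant and $\sum b_j^2=\sum w_j^2$. With $0/0=0$, this gives $\sum_jb_j^2/w_j=\Lambda_n$. For feasible $x$, summation by parts gives $\sum_jw_jx_j^2\le\sum_jw_j$. Hence
\[
\sum_jb_jx_j\le\frac12\sum_j\bigl(b_j^2/w_j+w_jx_j^2\bigr)\le\Lambda_n .
\]
The value $\Lambda_n$ is attained at $x_j=b_j/w_j$. This vector is feasible, because $v\le\bar v$ implies that the first $k$ values of $x_j^2$ in any block sum to at most $k$. For (\ref{order}), take $x_j\equiv1$ and use the Cauchy--Schwarz inequality. \eop

\begin{lemma}\label{walk}
Let $\zeta_1,\dots,\zeta_m$ be independent and centered, with $\sum_{i\le k}\Var\zeta_i\le Ck$ for all $k$. Then, for $\varepsilon,x>0$,
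\[
\PP\Bigl(\max_{0\le k\le m}\Bigl(\sum_{i\le k}\zeta_i-\varepsilon k\Bigr)\ge x\Bigr)\le\frac{C}{\varepsilon x}.
\]
\end{lemma}

\textbf{Proof:} The inequality of H\'ajek and R\'enyi (1955) states that $\PP(\max_kw_k|\sum_{i\le k}\zeta_i|\ge1)\le\sum_kw_k^2\Var\zeta_k$ for positive non-increasing $w_k$. Take $w_k=1/(x+\varepsilon k)$. Summation by parts bounds the right-hand side by $C\sum_{k\ge1}w_k^2\le C/(\varepsilon x)$. \eop

\begin{lemma}\label{score}
For a non-random $p_0\in\{0,\dots,d\}$ put $S(p)=e^{-2(p-p_0)/n}R_{p_0}-R_p$. Then
\begin{equation}\label{win}
S(\hat p)\ge e^{-2d/n}\max_pS(p)\ge0 .
\end{equation}
Furthermore, $S(j)-S(j-1)=V_j^2-c_j$, where, uniformly over $\|\nu\|^2\le2d$,
\[
\max_j|c_j-2|=O_p(\gamma_n),\qquad\gamma_n=P/n+n^{-1/2}.
\]
\end{lemma}

\textbf{Proof:} The index $\hat p$ maximizes $e^{2p/n}S(p)$, and $S(p_0)=0$. This gives (\ref{win}). Next, $c_j=R_{p_0}e^{-2(j-p_0)/n}(e^{2/n}-1)$, and $R_{p_0}$ has mean $n+O(P)$ and variance $O(n)$. \eop

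For $h\in\mathbb R^K$ put $\Psi(h)=\prod_{i=1}^K\Phi(-h_i)$, and let $\EE_h$ denote expectation under $N(h,I_K)$. The next lemma is the truncated second-moment argument from signal detection mentioned in Section \ref{s5}.

\begin{lemma}\label{needle}
For every $\kappa\in(0,1)$ and $\eta>0$ there exist $K\ge1$ and $h^0,\dots,h^K\in\mathbb R^K$ such that $\Psi(h^0)>1-\eta$, $|\Psi(h^i)-\kappa|<\eta$ for $1\le i\le K$, and
\[
\frac1K\sum_{i=1}^K\EE_{h^i}f\ge\kappa\,\EE_{h^0}f-\eta\qquad\text{for all measurable }f:\mathbb R^K\to[0,1].
\]
\end{lemma}

\textbf{Proof:} Let $\Phi(\beta)=\kappa$, $\alpha>2|\beta|$ and $K=\lceil1/\phi(\alpha)\rceil$. Put $h^0=(-\alpha,\dots,-\alpha)$, and obtain $h^i$ by changing the $i$-th entry to $-\beta$. Since $K(1-\Phi(\alpha))\le2/\alpha$, the claims about $\Psi$ hold for large $\alpha$.

The density of $K^{-1}\sum_{i\ge1}N(h^i,I_K)$ with respect to $N(h^0,I_K)$ is at least $\bar r=K^{-1}\sum_ir(x_i)$, where
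\[
r(x)=\one(x\le0)\,\phi(x+\beta)/\phi(x+\alpha).
\]
Under $h^0$ the $r(x_i)$ are independent, with mean $\kappa$ and second moment
\[
\frac{\phi(\beta)^2}{\phi(\alpha)}\int_{-\infty}^0e^{(\alpha-2\beta)x-x^2/2}\,dx\le\frac K{\alpha-2\beta}.
\]
Thus $\EE_{h^0}|\bar r-\kappa|\le(\alpha-2\beta)^{-1/2}$, which is below $\eta$ for large $\alpha$. \eop

\section{Proof of Theorem \ref{t1}}

\textbf{Proof of part (a):} For every $q$ we have $R_q\ge e^{-2(q-\hat p)/n}R_{\hat p}$. Use this for a given $q>\hat p$, and then for $q=d$, to obtain
\[
\sum_{\hat p<j\le q}V_j^2=R_{\hat p}-R_q\le\frac{2q}nR_{\hat p}\le q\cdot\frac{2e^{2d/n}R_d}{n}.
\]
Lemma \ref{index} gives $D^2\le2e^{2d/n}\Lambda_n^2R_d/n$. Hence $D\to0$ in probability, uniformly in the parameters. Since $\sum_{j=0}^db_jZ_j$ is standard normal, the claim follows from (\ref{T}). \eop

\textbf{Proof of part (b):} Put
\[
\Omega_n(r)=\sup\{|G_\nu(t)-G_{\nu'}(t)|:\|\nu-\nu'\|\le r\}.
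\]
If $\|\nu-\nu'\|\le r$, the total variation distance between the corresponding laws of $Y$ is at most $r$. So the two-point testing bound gives $\mathcal E_n(t,\delta)\ge(1-r)/2$ whenever $\Omega_n(r)>2\delta$. It therefore suffices to show $\liminf\Omega_n(r)>0$ for every $r>0$.

Subdividing a segment gives $\Omega_n(mr)\le m\Omega_n(r)$ for integers $m\ge1$. It is thus enough that every subsequence has a further subsequence along which $\liminf\Omega_n(r)>0$ for \emph{some} $r$. Hence we may assume that one of the following two cases holds.

\medskip
\emph{Case 1: There are $\varepsilon>0$ and indices $j=j_n\ge1$ with $\beta:=b_j\ge\varepsilon$.}

Let $\nu_j=x$, and let all other coordinates except $\nu_{j-1}$ vanish. If $j\ge2$, send $\nu_{j-1}$ to infinity for fixed $n$, a device from the proof of Lemma A.4 in LP. Then $G_\nu(t)$ converges to the value $g_n(x)$ obtained when AIC is restricted to $p\ge j-1$. If $j=1$, put $g_n(x)=G_\nu(t)$. In both cases $\Omega_n(r)\ge|g_n(x)-g_n(x')|$ for $|x-x'|\le r$.

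Let $\hat q$ minimize AIC over $p\ge j$, and define $U$, $W$ and $\tau\ge0$ by
\[
U=\sum_{i=0}^{j-1}b_iZ_i,\qquad W=\sum_{j<i\le\hat q}b_iZ_i,\qquad
\tau^2=\bigl(e^{2(\hat q-j+1)/n}R_{\hat q}-R_j\bigr)_+ .
\]
The variables $U$, $Z_j$ and $(\tau,W)$ are independent, and their laws do not involve $x$. Changing the signs of all $Z_i$, $i>j$, shows that $W$ is symmetric given $\tau$. Almost surely, the restricted AIC selects $j-1$ exactly when $|V_j|<\tau$. In that case $T=U-\beta x$, and otherwise $T=U+\beta Z_j+W$. Therefore $f_n(x)=g_n(x)-\PP(U+\beta Z_j+W\le t)$ satisfies
\[
f_n(x)=\EE\int_{-\tau}^{\tau}\phi(y-x)\bigl[\one(U-\beta x\le t)-\one(U-\beta x+\beta y+W\le t)\bigr]dy .
\]

We need two facts about $\tau$. First, $\tau^2\le(e^{2/n}-1)R_j\le3R_j/n$ for $n\ge3$, where $R_j$ is central chi-square with at most $n$ degrees of freedom. Thus $\EE e^{\tau^2/12}\le2$, and there are absolute constants $C,c>0$ with
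\begin{equation}\label{tail}
|f_n(x)|\le\PP(|x+Z_j|<\tau)\le Ce^{-cx^2}.
\end{equation}
Second, $\liminf\PP(\tau\ge1)>0$. To see this, suppose that $R_d\ge3n/4$ and that $\sum_{j<i\le q}Z_i^2\le\frac32(q-j)$ for all $q>j$. Then
\[
\tau^2\ge\tfrac32(\hat q-j+1)-\sum_{j<i\le\hat q}Z_i^2\ge\tfrac32 .
\]
The first supposition has probability tending to one. The second has probability bounded away from zero, because a random walk with negative drift stays non-positive forever with positive probability.

Let $s^2=\Var U+\beta^2$ and $\kappa=\beta/s$. Since $s\le1$, we have $\kappa\in[\varepsilon,1]$. The identity $\phi(y-x)e^{\lambda x-\lambda^2/2}=e^{\lambda y}\phi(x-y-\lambda)$ and Fubini's theorem give, for all real $\lambda$,
\[
\int f_n(x)e^{\lambda x-\lambda^2/2}dx=\EE\int_{-\tau}^\tau e^{\lambda y}\Bigl[\Phi\Bigl(\frac{t+\beta\lambda+\beta y}s\Bigr)-\Phi\Bigl(\frac{t+\beta\lambda-W}s\Bigr)\Bigr]dy .
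\]
The tail bounds above allow differentiation under the integrals. Differentiate at $\lambda=-t/\beta$, and use $\EE(\Phi(-W/s)\mid\tau)=1/2$ and $\phi(W/s)\le\phi(0)$. This yields
\begin{equation}\label{pos}
\int f_n(x)(x-\lambda)e^{\lambda x-\lambda^2/2}dx\ge\EE\int_{-\tau}^\tau e^{\lambda y}\psi(y)\,dy,
\end{equation}
where $\psi(y)=y(\Phi(\kappa y)-\frac12)+\kappa(\phi(\kappa y)-\phi(0))$. The function $\psi$ is even, $\psi(0)=0$, and for $y\ge0$
\[
\psi'(y)=\Phi(\kappa y)-\tfrac12+\kappa(1-\kappa^2)y\phi(\kappa y)\ge\Phi(\varepsilon y)-\tfrac12 .
\]
So the right-hand side of (\ref{pos}) is at least $2\,\PP(\tau\ge1)\int_0^1\psi(y)\,dy$, which is bounded away from zero.

Since $|\lambda|\le|t|/\varepsilon$, (\ref{tail}) and dominated convergence now show that $\sup_x|f_n(x)|>2\eta$ for some $\eta>0$ and all large $n$. By (\ref{tail}) there is also an $r$, not depending on $n$, such that $|f_n(x)|\le\eta$ for $|x|\ge r$. Hence $\Omega_n(2r)\ge\eta$ for all large $n$.

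\medskip
\emph{Case 2: $\max_{j\ge1}b_j\to0$ and $\Lambda_n\ge\varepsilon>0$.}

By (\ref{order}), $d\to\infty$. Let $x$ be a non-negative maximizer in Lemma \ref{index}, and put $\nu_j=x_j/2$ for $j<d$. Use Lemma \ref{score} with $p_0=0$, so that
\[
S(d)=e^{-2d/n}\|V\|^2-(1-e^{-2d/n})R_d .
\]
This has mean zero exactly when $d+\|\nu\|^2=(e^{2d/n}-1)(n-P)$. The right-hand side is $(2+o(1))d$. So the equation has a solution $\nu_d=y_0>0$ with $(3/4+o(1))d\le y_0^2\le(1+o(1))d$.

Fix $r>0$ and define $\nu^\pm$ by $\nu_d=y_0\pm r$. For both vectors, $\|\nu\|^2=(1+o(1))d$ and $\Var S(d)\le(6+o(1))d$, while $\EE S(d)=\pm(2+o(1))ry_0$. By Chebyshev's inequality,
\begin{equation}\label{cheb}
\PP_{\nu^\pm}\bigl(\pm S(d)\ge ry_0\bigr)\ge1-8/r^2-o(1).
\end{equation}
For $p<d$, the sum $\sum_{j\le p}V_j^2$ has mean at most $5p/4$ and variance at most $3p$. Lemmas \ref{walk} and \ref{score} therefore give
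\begin{equation}\label{down}
\max_{p<d}\bigl(S(p)+p/4\bigr)=O_p(1).
\end{equation}

Under $\nu^+$, relations (\ref{win}), (\ref{cheb}) and (\ref{down}) show that $\hat p=d$ with probability at least $1-8/r^2-o(1)$. Hence
\[
|G_{\nu^+}(t)-\Phi(t)|\le8/r^2+o(1).
\]
Under $\nu^-$, we have $\hat p<d$ with probability at least $1-8/r^2-o(1)$. On that event $\hat p=O_p(1)$, by (\ref{win}) and (\ref{down}). Because $\max_{j\ge1}b_j\to0$, on the same event
\[
T=b_0Z_0-B+\sum_{j=1}^{\hat p}b_jV_j=b_0Z_0-B+o_p(1),\qquad B=\sum_{j=1}^db_j\nu_j^- .
\]
For large $n$ we have $\nu_d^-\ge\sqrt d/2\ge x_d/2$, so $B\ge\Lambda_n/2\ge\varepsilon/2$. If $t\ge0$, then $b_0\le1$ implies
\[
G_{\nu^-}(t)\ge\Phi(t+\varepsilon/4)-8/r^2-o(1).
\]
If $t<0$, use $-\nu^\pm$ instead. The bound for $\nu^+$ is unchanged, and $G_{-\nu^-}(t)\le\Phi(t-\varepsilon/4)+8/r^2+o(1)$. In both cases $\liminf\Omega_n(2r)>0$ for large $r$. \eop

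\section{Proof of Theorem \ref{t2}}

The main step embeds a $K$-dimensional Gaussian shift experiment, with estimand $\Psi$, in our problem.

\begin{proposition}\label{embed}
Suppose $\Sigma_n\to\infty$, and fix $K\ge1$ and $t\in\mathbb R$. There are statistics $\xi=\xi_n(V)\in\mathbb R^K$ and, for each fixed $h\in\mathbb R^K$ and all large $n$, priors $\pi_{n,h}$ on $\{\|\nu\|^2\le2d\}$ with the following properties. Under the joint law $Q_{n,h}$ of $(\nu,Y)$,
\begin{enumerate}
\item[(i)] the conditional law of $Y$ given $\xi$ does not depend on $h$;
\item[(ii)] the law of $\xi$ converges to $N(h,I_K)$ in total variation;
\item[(iii)] $G_\nu(t)\to\Psi(h)$ in probability.
\end{enumerate}
\end{proposition}

\textbf{Proof:} \emph{Step 1: Layout.} For a set $I$ of indices write $b(I)=\sum_{j\in I}b_j$. Let $H=\lfloor\sqrt{\Sigma_n}/3\rfloor$. Since $b_j\le1$, for large $n$ we can find consecutive integer intervals $I_1,\dots,I_{2H+1},J$ in $\{1,\dots,d\}$, in this order, with
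\[
2H\le b(I_k)<2H+1,\qquad H\le b(J)<H+1 .
\]
Let $I$ be a shortest one among the $I_k$, and let $\ell\ge2H$ be its length.

If at least $H$ of the $I_k$ lie to the right of $I$, put $s=1$ and define $p_0$ by $I=\{p_0+1,\dots,p_0+\ell\}$. Otherwise at least $H$ lie to the left, and we put $s=-1$ and define $p_0$ by $I=\{p_0-\ell+1,\dots,p_0\}$. Let $\langle k,k'\rangle$ denote the set of optional regressors by which $M_{p_0+sk}$ and $M_{p_0+sk'}$ differ. Then $I=\langle0,\ell\rangle$, and $\langle0,H\ell\rangle$ is contained in the union of the $I_k$.

Choose integers $L=L_n\to\infty$ with $L^{2K}\le H$ and $L\gamma_n\to0$. Put $k_0=0$, and for $1\le i\le K$ put
\[
k_i=\ell L^{2i-1},\qquad p_i=p_0+sk_i,\qquad
\mathcal D_i=\langle k_{i-1},k_i/L\rangle,\qquad\mathcal A_i=\langle k_i/L,k_i\rangle,\qquad m_i=|\mathcal A_i| .
\]
We call the $\mathcal D_i$ descents and the $\mathcal A_i$ ascents. Note that $\mathcal D_1=I$ and
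\[
m_i\sim k_i,\qquad|\mathcal D_i|\sim m_i/L,\qquad L=o(\sqrt{m_i}),\qquad2k_K\le H\ell .
\]

\emph{Step 2: The prior.} Outside the ascents let $\nu_j^2=3/2$ for $j\le p_0$ and $\nu_j^2=1/2$ for $j>p_0$. The sign of $\nu_j$ is $s$ on $I$ and $-s$ on $J$. The remaining signs are independent and fair. On $\mathcal A_i$, let $(\nu_j)$ be uniform on the sphere with squared radius $\lambda_i+sh_i\sqrt{6m_i}$, independently of everything else.

To define the constants $\lambda_i$, write $\bar R_p$ for the mean of $R_p$ under $Q_{n,0}$, and require that
\begin{equation}\label{cal}
e^{2p_i/n}\bar R_{p_i}\quad\text{has the same value for }i=0,\dots,K .
\end{equation}
For the largest of the $p_i$, the mean $\bar R_{p_i}$ involves none of the $\lambda$'s and equals $n+O(P)$. So (\ref{cal}) determines all the $\bar R_{p_i}$, and hence the $\lambda_i$, through
\[
(2-s/2)|\mathcal D_i|+m_i+\lambda_i=s(\bar R_{p_{i-1}}-\bar R_{p_i})=(2+O(P/n))(|\mathcal D_i|+m_i).
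\]
It follows that
\begin{equation}\label{lam}
\frac{\lambda_i}{m_i}=1+\frac{s+o(1)}{2L}.
\end{equation}
For fixed $h$ and large $n$, the squared radii are therefore positive, every $\nu_j^2$ has mean at most $3/2$, and $\|\nu\|^2\le2d$.

\medskip
\emph{Step 3: Claims (i) and (ii).} Define
\[
\xi_i=\frac{s}{\sqrt{6m_i}}\Bigl(\sum_{j\in\mathcal A_i}V_j^2-m_i-\lambda_i\Bigr).
\]
Under $Q_{n,h}$ the vectors $(V_j)_{j\in\mathcal A_i}$ are independent and spherically symmetric. They are independent of the remaining part of $Y$, whose law does not involve $h$. This proves (i).

Given $\nu$, the $\xi_i$ are independent, and their laws are the same for all $\nu$ in the support of $\pi_{n,h}$. Indeed, the sum in $\xi_i$ is distributed as $\chi^2_{m_i-1}+(Z+\mu_i)^2$ with independent terms, where $Z$ is standard normal and $\mu_i$ is the radius of the sphere. By Stirling's formula and Scheff\'e's lemma, $(\chi^2_{m_i-1}-m_i)/\sqrt{6m_i}$ converges to $N(0,1/3)$ in total variation. Also, $((Z+\mu_i)^2-\lambda_i)/\sqrt{6m_i}$ converges weakly to $N(sh_i,2/3)$. Convolution with a fixed normal law turns weak convergence into convergence in total variation. This proves (ii).

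\medskip
\emph{Step 4: The AIC path.} From now on, stochastic orders refer to $Q_{n,h}$. With $S$ as in Lemma \ref{score}, write $S_k=S(p_0+sk)$ for all integers $k$ with $0\le p_0+sk\le d$. Then $S_0=0$, and $S_k-S_{k-1}=s(V_j^2-c_j)$, where $\{j\}=\langle k-1,k\rangle$. We claim that
\begin{align}
S_{k_i}&=\sqrt{6m_i}\,(\xi_i+o_p(1))&&(1\le i\le K),\label{a}\\
\max_{k_i/L\le k\le k_i}S_k&\le S_{k_i}+o_p(\sqrt{m_i})&&(1\le i\le K),\label{b}\\
\max_{k_i\le k\le k_{i+1}/L}\bigl(S_k+(k-k_i)/4\bigr)&\le S_{k_i}+O_p(1)&&(0\le i\le K),\label{c}\\
\max_{k\le0}\bigl(S_k+|k|/4\bigr)&=O_p(1),\label{d}
\end{align}
where $k_{K+1}=\infty$.

For (\ref{a}), write
\[
S_{k_i}=s\sum_{j\in\langle0,k_i\rangle}V_j^2-(1-e^{-2sk_i/n})R_{p_0}.
\]
By (\ref{cal}) this has mean zero under $Q_{n,0}$, so we may center each term at its mean under $Q_{n,0}$. The centered terms in $\mathcal A_i$ contribute $\sqrt{6m_i}\,\xi_i$. Those in $\langle0,k_i/L\rangle$, a union of complete ascents and descents, contribute $O_p(\sqrt{k_i/L})$. Finally, $R_{p_0}-\bar R_{p_0}=O_p(\sqrt n)$, so the last term contributes $O_p(k_i/\sqrt n)$. This is $o_p(\sqrt{m_i})$ because $k_i\le P=o(n)$.

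For (\ref{b}), spherical symmetry lets us write $V_j=rg_j$ on $\mathcal A_i$, after enlarging the probability space. Here the $g_j$ are independent standard normal, and by (\ref{lam})
\[
r^2=\frac{\sum_{j\in\mathcal A_i}V_j^2}{\sum_{j\in\mathcal A_i}g_j^2}=1+\frac{\lambda_i}{m_i}+O_p(m_i^{-1/2})=2+\frac{s+o_p(1)}{2L}.
\]
Since $\max_j|c_j-2|=o_p(1/L)$, with probability tending to one we have, for all $j\in\mathcal A_i$,
\[
s(V_j^2-c_j)=r^2s(g_j^2-1)+s(r^2-c_j)\ge r^2\Bigl(s(g_j^2-1)+\frac1{5L}\Bigr).
\]
Apply Lemma \ref{walk} to the variables $-s(g_j^2-1)$, read backwards from $k_i$, with $\varepsilon=1/(5L)$. The maximum of $S_k-S_{k_i}$ over the ascent is then $O_p(L)=o_p(\sqrt{m_i})$.

The ranges in (\ref{c}) and (\ref{d}) contain no regressor of an ascent. There the $V_j^2$ are independent with variance at most $8$. If $c_j$ is replaced by $2$, each step away from $k=0$ has mean $-1/2$. With probability tending to one, this replacement changes each step by at most $1/8$. Lemma \ref{walk} with $\varepsilon=1/8$ gives both claims.

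\medskip
\emph{Step 5: The selected model.} Let $\hat k=s(\hat p-p_0)$ and $E=\{\max_i\xi_i\le0\}$. By (ii), $1/\xi_i=O_p(1)$. The following statements hold up to events of vanishing probability.

On $E$, (\ref{a})--(\ref{c}) imply $S_k<0$ for all $k\ge\ell$. But $S_{\hat k}\ge0$ by (\ref{win}). So (\ref{c}) with $i=0$ and (\ref{d}) give $\hat k=O_p(1)$.

On the complement $E^c$, (\ref{a}) and (\ref{win}) show that $S_{\hat k}\to\infty$. Since $\max_{k\le\ell}S_k=O_p(1)$, we get $\hat k>\ell$. Since $S_{k_K}=O_p(\sqrt{k_K})$, (\ref{c}) with $i=K$ gives $\hat k\le2k_K\le H\ell$.

Thus, apart from $O_p(1)$ regressors, all of $J$ is dropped in every case. With the same proviso, all of $I$ is dropped if $s=1$ and $E$ occurs, or if $s=-1$ and $E^c$ occurs. In the other two cases all of $I$ is retained.

\medskip
\emph{Step 6: Claim (iii).} Consider the first expression for $T$ in (\ref{T}). By Kolmogorov's maximal inequality, $\sum_{j\le\hat p}b_jZ_j=O_p(1)$. Outside $I\cup J$, the signs of the $\nu_j$ are independent and fair given their absolute values, and $\EE\sum_jb_j^2\nu_j^2\le3/2$. The same inequality, applied conditionally, therefore gives
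\[
\max_p\Bigl|\sum_{j>p,\ j\notin I\cup J}b_j\nu_j\Bigr|=O_p(1).
\]
Each regressor in $I\cup J$ contributes at most $\sqrt{3/2}$ in absolute value. By Step 5,
\[
\begin{aligned}
sT&=b(J)/\sqrt2+O_p(1)\to+\infty&&\text{when $I$ is retained,}\\
sT&\le(b(J)-b(I))/\sqrt2+O_p(1)\to-\infty&&\text{when $I$ is dropped.}
\end{aligned}
\]
For either value of $s$, this means $T\to-\infty$ on $E$ and $T\to+\infty$ on $E^c$. So the symmetric difference of $\{T\le t\}$ and $E$ has $Q_{n,h}$-probability tending to zero, and hence
\[
\int|G_\nu(t)-\PP_\nu(E)|\,\pi_{n,h}(d\nu)\to0 .
\]
By Step 3, $\PP_\nu(E)$ is constant on the support of $\pi_{n,h}$ and converges to $\Psi(h)$. \eop

\textbf{Proof of Theorem \ref{t2}:} Fix $\kappa\in(0,1)$ and $\eta>0$, and take $K$ and $h^0,\dots,h^K$ from Lemma \ref{needle}. Put $Q^0=Q_{n,h^0}$ and $Q^1=K^{-1}\sum_{i=1}^KQ_{n,h^i}$, with expectations $\EE^0$ and $\EE^1$. By Proposition \ref{embed}(i) and (ii),
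\begin{equation}\label{dom}
\EE^1f\ge\kappa\,\EE^0f-\eta-o(1),
\end{equation}
uniformly over all, possibly randomized, statistics $f$ with values in $[0,1]$. By part (iii), with probability tending to one, $|G_\nu(t)-1|<\eta$ under $Q^0$ and $|G_\nu(t)-\kappa|<\eta$ under $Q^1$.

Let $\hat G$ be any estimator. We may assume that it takes values in $[0,1]$. Let $r_n$ be its maximal mean squared error over $\|\nu\|^2\le2d$. Then both $\EE^0(\hat G-1)^2$ and $\EE^1(\hat G-\kappa)^2$ are at most $r_n+2\eta+o(1)$. By (\ref{dom}),
\[
\kappa\,\EE^0(\hat G-\kappa)^2\le r_n+3\eta+o(1).
\]
The triangle inequality in $L^2(Q^0)$ now gives
\[
1-\kappa\le(1+\kappa^{-1/2})\sqrt{r_n+3\eta+o(1)} .
\]
Take $\kappa=1/4$, let $n\to\infty$, and then let $\eta\to0$. This yields $\liminf r_n\ge1/16$.

Next let $e_n$ be the maximal probability, over the same set, that the error of $\hat G$ exceeds $\delta$. Choose $\kappa$ and $\eta$ with $\kappa+2\eta<1-2\delta$, and put $F=\{\hat G\ge1-\delta-\eta\}$. Then $Q^0(F)\ge1-e_n-o(1)$ and $Q^1(F)\le e_n+o(1)$. By (\ref{dom}),
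\[
e_n\ge\kappa(1-e_n)-\eta-o(1).
\]
Let $n\to\infty$, then $\eta\to0$, and then $\kappa\uparrow1-2\delta$. This yields $\liminf e_n\ge(1-2\delta)/(2-2\delta)$. All the $o(1)$ terms are uniform in $\hat G$, so the theorem follows. \eop

\section{Proofs for Sections \ref{s3} and \ref{s4}}

\textbf{Proof of Theorem \ref{t3}:} Put $D=(A\tilde\theta(d)-A\tilde\theta)/(\sigma\omega)$. Every candidate model contains $M_0$, so $D$ is a function of $(I_n-\Pi_0)Y$ and is independent of $Z_0$. Now
\[
T=Z_0-D+\Delta,\qquad\Delta=(b_0-1)Z_0+\sum_{j=1}^db_jZ_j,\qquad\EE\Delta^2=2(1-b_0)\le2\rho_n^2 .
\]
The variable $Z_0-D$ has a density bounded by $\phi(0)$. Hence $G_{n,\theta,\sigma}(t)=\EE\Phi(t+D)+o(1)$, uniformly in $(\theta,\sigma)$.

Let $\Gamma=\Phi(t+D\sigma/\hat\sigma)$ and $g=\EE\Gamma$. Differentiation with respect to $\log c$ shows that
\[
\sup_x|\Phi(t+cx)-\Phi(t+x)|\le(1+|t|)\,|\log c|\qquad(c>0).
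\]
The law of $\hat\sigma/\sigma$ is free of the parameters and concentrates at one. Therefore
\begin{equation}\label{unb}
\sup_{\theta,\sigma}|g-G_{n,\theta,\sigma}(t)|\to0 .
\end{equation}
Since $0\le\Gamma\le1$, we have $\Var\Gamma\le g(1-g)$. The estimator $\check G_n(t)=1/4+\Gamma/2$, which applies the rule of Hodges and Lehmann (1950) to $\Gamma$, thus satisfies
\[
\EE(\check G_n(t)-g)^2\le\tfrac14g(1-g)+\tfrac14(\tfrac12-g)^2=\tfrac1{16}.
\]
Together with (\ref{unb}), this proves the first claim.

For the second claim, fix $\delta'\in(1/4,\delta)$, and put $w=1-2\delta'$ and $\alpha=w/(1+w)$. Given the data, draw a Bernoulli variable $B$ with success probability $\Gamma$, so that $\PP(B=1)=g$. Independently, let $\Xi$ equal $0$ with probability $1-\alpha$ and be uniform on $(0,w)$ with probability $\alpha$. Put
\[
\hat G=\delta'+\Xi\quad\text{if }B=0,\qquad\qquad\hat G=1-\delta'-\Xi\quad\text{if }B=1 .
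\]
If $w\le g\le1-w$, then $|\hat G-g|\le\delta'$ always. If $g<w$, then
\[
\PP(|\hat G-g|>\delta')=(1-g)\,\alpha\,(1-g/w)+g\,(1-\alpha g/w)=\alpha .
\]
The case $g>1-w$ is symmetric. By (\ref{unb}), $\limsup\mathcal E_n(t,\delta)\le\alpha=(1-2\delta')/(2-2\delta')$. Let $\delta'\uparrow\delta$. \eop

\textbf{Proof of Remark \ref{r1}:} Formula (\ref{T}) also holds for this procedure, and the $j$-th $t$-statistic is $\pm V_j\sigma/\hat\sigma$. The event $\{\hat\sigma\le2\sigma\}$ has probability tending to one uniformly. On it, $|V_j|<2c$ for all $j>\hat p$, so that
\[
|D|\le2c\,(d-\hat p)\max_{j\ge1}b_j .
\]
Moreover, $\PP(d-\hat p\ge k,\ \hat\sigma\le2\sigma)\le(2\Phi(2c)-1)^k$ for all $k$ and all parameters. Hence $D\to0$ in probability, uniformly. \eop

\textbf{Proof of Remark \ref{r2}:} Here $b_d=1$ and all other $b_j$ vanish. Let $\nu=(0,\dots,0,x)$ with $x$ fixed. Lemma \ref{score} with $p_0=0$ gives $S(d)/d\to-1$ in probability. So, with probability tending to one, $\hat p<d$ and $T=-x$. For $\eta>0$, $G_\nu(t)$ therefore tends to $1$ at $x=-t+\eta$ and to $0$ at $x=-t-\eta$. The two laws of $Y$ are within $2\eta$ in total variation. Since $z^2+(1-z)^2\ge1/2$ for all $z$, we get $\liminf\mathcal R_n(t)\ge(1-2\eta)/4$. The constant estimator $1/2$ shows $\mathcal R_n(t)\le1/4$. \eop

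\section{References}
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Belloni, A., Chernozhukov, V. \& C. Hansen (2014): Inference on treatment effects after selection among high-dimensional controls. \emph{Review of Economic Studies} 81, 608--650.

Burnashev, M.~V. \& I.~A. Begmatov (1990): On a problem of signal detection leading to stable distributions. \emph{Theory of Probability and Its Applications} 35, 556--560.

H\'ajek, J. \& A. R\'enyi (1955): Generalization of an inequality of Kolmogorov. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 6, 281--283.

Hodges, J.~L. \& E.~L. Lehmann (1950): Some problems in minimax point estimation. \emph{Annals of Mathematical Statistics} 21, 182--197.

Ingster, Yu.~I. \& I.~A. Suslina (2003): \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Leeb, H. (2009): Conditional predictive inference post model selection. \emph{Annals of Statistics} 37, 2838--2876.

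Leeb, H. \& B.~M. P\"otscher (2006a): Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results. \emph{Econometric Theory} 22, 69--97.

Leeb, H. \& B.~M. P\"otscher (2006b): Can one estimate the conditional distribution of post-model-selection estimators? \emph{Annals of Statistics} 34, 2554--2591.

Leeb, H. \& B.~M. P\"otscher (2008): Can one estimate the unconditional distribution of post-model-selection estimators? \emph{Econometric Theory} 24, 338--376. Results are numbered as in arXiv:0704.1584.

P\"otscher, B.~M. (2006): The distribution of model averaging estimators and an impossibility result regarding its estimation. \emph{IMS Lecture Notes--Monograph Series} 52, 113--129.

P\"otscher, B.~M. \& H. Leeb (2009): On the distribution of penalized maximum likelihood estimators: the LASSO, SCAD, and thresholding. \emph{Journal of Multivariate Analysis} 100, 2065--2082.

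P\"otscher, B.~M. \& U. Schneider (2009): On the distribution of the adaptive LASSO estimator. \emph{Journal of Statistical Planning and Inference} 139, 2775--2790.

Shibata, R. (1976): Selection of the order of an autoregressive model by Akaike's information criterion. \emph{Biometrika} 63, 117--126.

Tibshirani, R.~J., Rinaldo, A., Tibshirani, R. \& L. Wasserman (2018): Uniform asymptotic inference and the bootstrap after model selection. \emph{Annals of Statistics} 46, 1255--1287.

Woodroofe, M. (1982): On model selection and the arc sine laws. \emph{Annals of Statistics} 10, 1182--1194.

\end{document}
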